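# Evaluating Quantum Enumeration Speedups at Square-Root Cost and Below

Claude

*Autonomous unpublished manuscript*

### Certified and Randomized Computation of the Guessing-Moment Exponent under Product-Distribution Advice

**Abstract.** An attacker who knows the distribution of a secret key needs $\mathbb E[G]$ classical guesses or $\Theta(\mathbb E[\sqrt G])$ quantum queries, where $G$ is the likelihood rank of the key. The speedup exponent is $s=\ln\mathbb E[G]/\ln\mathbb E[\sqrt G]$. For a product of $m$ marginals on bounded alphabets, Schubert et al. certify $s$ to precision $\delta$ at cost $\widetilde O(mC(s)/\delta)$, where $C(s)$ is a conditioning factor. Their cost bound needs several regularity hypotheses and a target above a model-dependent floor.

We remove these hypotheses and the floor, and we lower the cost, counted in exact arithmetic. Put $D=s(1+1/\ln\mathbb E[\sqrt G])$, which is $O(C(s))$ in their setting. For every product distribution on bounded alphabets, a Las Vegas algorithm encloses $s$ in an interval of width $\delta$ at expected cost $\widetilde O(m+\sqrt{D/\delta})$. A deterministic version costs a factor $(D/\delta)^\gamma$ more, for any fixed $\gamma>0$. For arbitrary alphabets of total size $B$, the expected cost is $\widetilde O(B+m\sqrt{D/\delta})$, and a Monte Carlo algorithm achieves $\widetilde O(Bm^3(D/\delta)^{2/5})$. Under the Exponential Time Hypothesis, no deterministic algorithm is both polynomial in the input length and subpolynomial in $1/\delta$.

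## 1 Introduction

Side-channel leakage often leaves an attacker with one posterior $p_i$ for each of $m$ key coordinates. Their product $P$ is the *advice*. A classical attacker tests keys by decreasing probability and pays the mean rank $\mathbb E_P[G]$. Montanaro [2] showed that the optimal quantum attacker pays $\Theta(\mathbb E_P[\sqrt G])$. With $f(\rho)=\ln\mathbb E_P[G^\rho]$, the *speedup exponent* $s=f(1)/f(\frac12)\ge2$ measures how far the gain exceeds Grover's quadratic one.

Bashiri et al. [3] bounded $s$ from below through Arıkan's inequality [4]. Schubert, Paskarbeit, Kramer, Seifert and Margraf [1] then computed it, by binning the surprisals $-\ln p_i(a)$ and convolving their laws. Their precision-and-cost theorem gives, for bounded alphabets, a certificate of precision $\delta$ at cost
$$\widetilde O(mC(s)/\delta),\qquad C(s)=(2+s)/\bar H_{2/3},$$
where $\bar H_{2/3}$ is the mean Rényi entropy of a coordinate. The certificate is valid in general. The cost bound, however, requires a lattice-span condition, an entropy gap and an accurate local central limit theorem, among other hypotheses. It also requires $\delta$ to lie above an atom-spacing floor.

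We avoid these conditions by never approximating the rank of an individual key. Ranks jump when surprisals move, whereas the *clipped mass* $\sum_x\min\{P(x),\lambda\}$ has only kinks, and it determines all guessing moments. A kink has amplitude $O(h)$ at length scale $h$, and hashing that scale into $d$ buckets causes an error of about $h/d$. Both $h$ and $1/d$ can therefore be about the square root of the target error.

**Contributions and roadmap.** Let $B$ be the total alphabet size and $D=s(1+1/f(\frac12))$. The hypotheses of [1] give $f(\frac12)\ge1$ for large $m$, and then $D\le2s=O(C(s))$ for bounded alphabets. Our bounds count exact arithmetic operations and hold for every $\delta\in(0,1]$.

| | product advice | guarantee | cost |
|---|---|---|---|
| [1] | bounded alphabets, hypotheses above | deterministic | $\widetilde O(mC(s)/\delta)$ |
| Theorem 4.1 | bounded alphabets | Las Vegas | $\widetilde O(m+\sqrt{D/\delta})$ |
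| Theorem 4.1 | arbitrary | Las Vegas | $\widetilde O(B+m\sqrt{D/\delta})$ |
| Theorem 5.1 | arbitrary | Monte Carlo | $\widetilde O(Bm^3(D/\delta)^{2/5})$ |

The Las Vegas algorithms always return a correct enclosure. They become deterministic at an extra factor $(D/\delta)^\gamma$, for any fixed $\gamma>0$.

Section 2 fixes the model. Section 3 reduces the moments to the clipped mass, and Section 4 evaluates it with a certificate. Section 5 goes below the square root by a different method. Section 6 shows that high precision is hard. The appendices contain the longer proofs.

**Related work.** Histogram convolution for key ranks goes back to Glowacz et al. [5], and our tilt is that of [1, 4]. The closest technique is due to Chen, Ma, Mao and Zhang [6, Section 4]. For counting knapsack solutions, they estimate a threshold probability of a weighted Bernoulli sum to additive error $\varepsilon$ in Monte Carlo time $\widetilde O(m+1/\varepsilon)$. They use dyadic scales, a random period and an entire-function expansion of the characteristic function, and Section 4 uses the same three devices. We add the square-root balance, a positive decomposition that permits certification, and the passage to relative error for the nonlinear guessing moments.

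Our use of prime moduli, including their derandomization, follows ideas of Chan and Lewenstein [7], Fischer, Kaliciak and Polak [8], and Fischer, Jin and Xu [9]. The clipped mass is a form of the hockey-stick curve, whose convexity is used in privacy accounting [10]. Section 5 combines rounded counting functions [11] with balanced sampling [12]. Its exponent mirrors the $n^{-5/2}$ rate of adaptive Monte Carlo quadrature for convex functions [13]. Section 6 parallels the #P-hardness of the total variation distance between product distributions [14].

## 2 Setup and the tilted law

**The guessing problem.** Let $K=\prod_{i=1}^mA_i$, $b_i=|A_i|$, $B=\sum_ib_i$ and $N=|K|\ge2$. The advice is $P(x)=\prod_ip_i(x_i)$, with all $p_i(a)>0$. Write $p_{(1)}\ge p_{(2)}\ge\cdots$ for the sorted key probabilities, extended by zeros. Then
$$M_\rho=\mathbb E_P[G^\rho]=\sum_rr^\rho p_{(r)},\qquad f(\rho)=\ln M_\rho .$$
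For unnormalized weights $y$ on $K$, let $M_\rho(y)$ be the minimum of $\sum_xy(x)G(x)^\rho$ over all guessing orders. The order by decreasing weight attains it, and it is monotone and homogeneous in $y$.

**Cost model.** Arithmetic, comparisons, elementary functions of real numbers and coin flips have unit cost. We do not analyze floating-point roundoff. The notation $\widetilde O$ hides powers of $\log(BD/\delta)$, or of $\log(B/\varepsilon)$ for a single moment. These powers may depend on $\gamma$, and on the alphabet bound when one is assumed. To treat both alphabet regimes together, put
$$\mathcal T(n)=m+n\ \text{ for bounded alphabets},\qquad \mathcal T(n)=B+mn\ \text{ in general}.$$

**The tilted law.** Fix $\rho\in(0,1]$; constants may depend on it. Put
$$\alpha=\frac1{1+\rho},\qquad Z=\sum_xP(x)^\alpha,\qquad \mathcal Z=Z^{1+\rho},\qquad Q=P^\alpha/Z .$$
Then $Q$ is a product law with marginals $Q_i$, and $Z$ costs $O(B)$ to compute. Arıkan's inequality [4] states that
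$$\mathcal Z\,(1+\ln N)^{-\rho}\le M_\rho\le\mathcal Z. \tag{1}$$
The sorted tilted masses $q_r=p_{(r)}^\alpha/Z$ satisfy $rq_r\le1$, so
$$r^\rho p_{(r)}=\mathcal Z\,q_r(rq_r)^\rho\le\mathcal Zq_r. \tag{2}$$
We shift the surprisals to have minimum zero: $Y_i(a)=\ln(\max p_i/p_i(a))$ and $Y(x)=\sum_iY_i(x_i)$.

**Notation.** The target relative error of a moment is $\varepsilon\in(0,\frac12]$. We set $L=C_0\ln(B/\varepsilon)$ and $\zeta=e^{-L}$. The large constant $C_0$ is chosen last.

## 3 The clipped-mass reduction

Define the tail $T(r)=\sum_{j>r}p_{(j)}$ and the clipped mass $\Psi(\lambda)=\sum_x\min\{P(x),\lambda\}$. The function $\Psi$ is concave and nondecreasing. With $w_r=(r+1)^\rho-r^\rho$,
$$M_\rho=\sum_{r\ge0}w_rT(r),\qquad T(r)=\max_{\lambda\ge0}\,[\Psi(\lambda)-r\lambda]\quad(r\ge1). \tag{3}$$
The first identity is summation by parts. For the second, bound the first $r$ terms of $\Psi$ by $\lambda$ and the others by $p_{(j)}$. Equality holds at $\lambda=p_{(r)}$.

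Substituting the definition of $Q$ gives
$$\Psi(\lambda)=Z\lambda^{1-\alpha}\,\Theta\big(\ln(p_{(1)}/\lambda)\big), \tag{4}$$
where
$$\Theta(t)=\mathbb E_Q[\kappa(t-Y)],\qquad\kappa(u)=\min\{e^{(1-\alpha)u},e^{-\alpha u}\}\le e^{-(1-\alpha)|u|}.$$
Only a short interval of arguments matters.

**Lemma 3.1 (window).** *Put $V=-\ln q_1$, $\Lambda=2L/\alpha$, $\mu=\sum_i\mathbb E_Q\min\{Y_i,\Lambda\}$ and $W=\Lambda(\sqrt{2VL}+L)$. Then $Q[|Y-\mu|>W]\le3\zeta$ and $W=\widetilde O(\sqrt{1+f(\rho)})$.*

*Proof.* Since $Q_i(a)\le e^{-\alpha Y_i(a)}$, some $Y_i$ exceeds $\Lambda$ with probability at most $Be^{-2L}\le\zeta$. The clipped variables have total variance at most $\Lambda^2\sum_i(1-\max Q_i)\le\Lambda^2V$. By Bernstein's inequality, their sum deviates from $\mu$ by more than $W$ with probability at most $2\zeta$. Finally, $1=\mathcal Z\sum_rq_r^{1+\rho}\le\mathcal Zq_1^\rho$, so (1) gives $V\le f(\rho)/\rho+\ln(1+\ln N)$. ∎

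Note that $V\le\ln N\le B$ and $W\ge L/(1-\alpha)$. For a large constant $C_1$, set
$$n=\lceil W/\sqrt\varepsilon\,\rceil,\qquad\tau=\varepsilon/(C_1LW).$$

**Proposition 3.2 (clipped-mass reduction).** *There is a deterministic procedure that queries $\Theta$ in $O(L)$ batches of $\widetilde O(n)$ points and does $\widetilde O(B+n)$ further work. If every answer has error at most $\tau$, it returns $M_\rho$ with relative error at most $\varepsilon$.*

The proof is in Appendix A. The summand $w_rT(r)$ is convex in $r$, so a geometric grid of ranks with ratio about $1+\sqrt\varepsilon$ suffices. At each grid rank, a noise-tolerant ternary search finds the maximum in (3).

## 4 Certified evaluation and the multiscale engine

**Theorem 4.1 (precision and cost).** *Let $P$ be any product distribution on $N\ge2$ keys.*

*(i) For fixed $\rho\in(0,1]$, a Las Vegas algorithm computes $M_\rho$ with relative error at most $\varepsilon$ at expected cost $\widetilde O\big(\mathcal T(\sqrt{(1+f(\rho))/\varepsilon})\big)$.*

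*(ii) For every $\delta\in(0,1]$, a Las Vegas algorithm returns an interval of width at most $\delta$ containing $s$, at expected cost*
$$\boxed{\ \widetilde O\big(\mathcal T(\sqrt{D/\delta})\big),\qquad D=s\big(1+1/f(\tfrac12)\big).\ }$$

*(iii) For every fixed $\gamma>0$, both algorithms can be made deterministic, with $\mathcal T(x)$ replaced by $x^\gamma\mathcal T(x)$.*

### 4.1 Positive scales and their periodizations

For $v>0$, let
$$g_v(u)=\frac{e^{-\alpha(1-\alpha)v}}{\sqrt{4\pi v}}\exp\Big(-\frac{(u-(1-2\alpha)v)^2}{4v}\Big).$$
We use the convention $\hat g(\xi)=\int g(u)e^{-\mathrm i\xi u}du$ and write $\omega(\xi)=(\alpha+\mathrm i\xi)(1-\alpha-\mathrm i\xi)$. Then $\hat g_v=e^{-v\omega}$ and $\hat\kappa=1/\omega$. Hence $\kappa=\int_0^\infty g_v\,dv$, both sides being continuous.

The *scales* are the numbers $h=2^{-j}\sqrt\varepsilon$, $j\ge0$, that exceed $\zeta$. There are at most $2L$ of them. Since $g_v\le(4\pi v)^{-1/2}$, we have, uniformly,
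$$\kappa=\kappa_0+\sum_h\psi_h+O(\zeta),\qquad\kappa_0=\int_\varepsilon^\infty g_v\,dv,\qquad\psi_h=\int_{h^2/4}^{h^2}g_v\,dv. \tag{5}$$
The formula for $g_v$ gives
$$0\le\kappa_0\le\kappa,\qquad0\le\psi_h(u)\le h\exp\big(-\tfrac14(|u|/h-1)_+^2\big). \tag{6}$$

The engine reads the advice through $\chi(\xi)=\mathbb E_Q[e^{-\mathrm i\xi Y}]$. The next lemma is proved in Appendix B.

**Lemma 4.2 (characteristic function).** *For any real $\xi_0$ and $J\le e^{O(L)}$, the values $\chi(j\xi_0)$, $|j|\le J$, can be computed deterministically to within $\zeta^3$ at cost $\widetilde O(\mathcal T(J))$.*

**Lemma 4.3 (periodized sums).** *Let $\varphi=\psi_h$, or let $\varphi=\kappa_0$ and $h=\sqrt\varepsilon$. For a period $\Pi$ with $1\le\Pi/h\le e^{O(L)}$, the sum $\sum_{k\in\mathbb Z}\mathbb E_Q\varphi(t-Y+k\Pi)$ can be computed deterministically to within $\zeta$ at $\widetilde O(n)$ given points $t$. The total cost is $\widetilde O(\mathcal T(n+\Pi/h))$.*

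*Proof.* By Poisson summation, the sum equals
$$\Pi^{-1}\sum_j\hat\varphi(\xi_j)\chi(\xi_j)e^{\mathrm i\xi_jt},\qquad\xi_j=2\pi j/\Pi .$$
The transform $\hat\varphi$ is elementary. As $\operatorname{Re}\omega=\alpha(1-\alpha)+\xi^2$, it satisfies $|\hat\varphi(\xi)|=O(e^{-h^2\xi^2/4})$. Thus $\Pi^{-1}\sum_j|\hat\varphi(\xi_j)|=O(1/h)=O(1/\zeta)$, and the terms with $|\xi_j|>L/h$ contribute $O(e^{-L^2/8}/\zeta)$. Lemma 4.2 supplies the remaining $O(L\Pi/h)$ coefficients, with total error $O(\zeta^2)$. One nonuniform FFT, as stated in Appendix B, evaluates the series at all points. ∎

### 4.2 The aliasing certificate

Fix a scale $h$ and a point $t$ with $|t-\mu|\le2W$. For a positive integer $d$, put
$$a_k=\mathbb E_Q\psi_h(t-Y+kh)\ge0,\qquad \mathcal A_d=\sum_{k\in d\mathbb Z}a_k,\qquad\Delta_d=\mathcal A_d-a_0\ge0 .$$
We want $a_0$. Lemma 4.3 computes $\mathcal A_d$ at cost $\widetilde O(\mathcal T(n+d))$ for a whole batch, and $\Delta_d$ is the aliasing error. Let $\ell=\lceil\log_2(4W/\zeta)\rceil=O(L)$.

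**Lemma 4.4 (aliasing).** *We have $\Delta_1=O(h)$. For every $d$ and every nonempty finite set $\mathcal P$ of primes,*
$$\operatorname*{avg}_{p\in\mathcal P}\Delta_{dp}\le\frac{\ell}{|\mathcal P|}\,\Delta_d+O(\zeta). \tag{7}$$
*If $\mathcal P_0$ consists of the first $2\ell$ primes, the computable number $\Gamma_d=\mathcal A_d-\operatorname{avg}_{p\in\mathcal P_0}\mathcal A_{dp}$ satisfies*
$$\tfrac12\Delta_d-O(\zeta)\le\Gamma_d\le\Delta_d. \tag{8}$$

*Proof.* By (6), $\sum_k\psi_h(u+kh)=O(h)$ for every $u$, which bounds $\Delta_1$. If $|Y-\mu|\le W$ and $|k|>4W/h$, then $|t-Y+kh|>W$. By (6) and Lemma 3.1, the $a_k$ with $|k|>4W/h$ therefore sum to $O(\zeta)$.

For every other nonzero multiple $k$ of $d$, the integer $k/d$ has at most $\ell$ prime factors. So $a_k$ occurs in at most $\ell$ of the sums $\Delta_{dp}$, proving (7). Finally, $\Gamma_d=\Delta_d-\operatorname{avg}_{p\in\mathcal P_0}\Delta_{dp}$, which gives (8). ∎

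Put $\tau_0=\tau/(20L)$. Since $\sqrt\varepsilon/\tau_0=\widetilde O(n)$, we can fix an integer $n_1=\widetilde O(n)$ such that $\Delta_1\le n_1\tau_0/8$ at all scales and points.

---
**Algorithm 1: Certified evaluation of $\Theta$**

*Input:* a batch of $\widetilde O(n)$ points.

1. Return $0$ at points with $|t-\mu|>2W$. Continue with the others.
2. Compute the periodized sum for $\kappa_0$ with period $4W$.
3. For each scale $h$, mark all points pending and repeat until none is left:
   - (a) Draw $d$ uniformly from the first $\ell n_1$ primes.
   - (b) Compute $\mathcal A_d$ and $\Gamma_d$ at the pending points.
   - (c) Accept $\mathcal A_d$ wherever the computed $\Gamma_d$ is at most $2\tau_0$.
4. At each point, return the value from step 2 plus the accepted values.
---

**Proposition 4.5 (batch evaluation).** *Every output of Algorithm 1 is within $\tau$ of $\Theta(t)$. The expected cost is $\widetilde O(\mathcal T(n))$. A deterministic variant costs $\widetilde O(n^\gamma\mathcal T(n))$.*

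*Proof.* *Accuracy.* In step 1, $\Theta(t)\le4\zeta$ by Lemma 3.1. In step 2, if $|Y-\mu|\le W$, then $|t-Y+4kW|\ge|k|W$ for $k\ne0$. Also $\sum_k\kappa(u+4kW)=O(1)$ for all $u$. Hence periodization adds only $O(\zeta)$. By (8), each accepted value is within $4\tau_0+O(\zeta)\le5\tau_0$ of $a_0$. By (5), the total error is at most $10L\tau_0+O(\zeta)\le\tau$, whatever the random choices.

*Cost.* By (7), $\mathbb E\Delta_d\le\tau_0/4$ in step 3(a). By (8), a point is accepted whenever $\Delta_d\le\tau_0$, which has probability at least $3/4$. Each scale thus needs $\widetilde O(1)$ rounds in expectation. All moduli are $\widetilde O(n)$, so Lemma 4.3 gives the cost.

*Derandomization.* Fix an integer $j\ge1/\gamma$ and put $R=\lceil n_1^{1/j}\rceil$. Replace step 3(a) by the following. Start from $d=1$ and, $j$ times, replace $d$ by $dp$. Here $p$ is chosen among the first $\ell R$ primes to minimize the computed average of $\mathcal A_{dp}$ over the pending points.

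As $a_0$ does not depend on $p$, (7) shows that each replacement divides the average of $\Delta_d$ by at least $R$, up to an additive $O(\zeta)$. The final average is at most $\tau_0/4$, so at least three quarters of the pending points are accepted. All moduli are $\widetilde O(R^j)=\widetilde O(n)$, and a round tries $\widetilde O(n^\gamma)$ of them. ∎

*Proof of Theorem 4.1.* Part (i) and its deterministic version follow from Lemma 3.1 and Propositions 3.2 and 4.5.

For (ii), let $\beta\le\frac14$. Call an enclosure $[f^-,f^+]$ of $f=f(\rho)$ *good* if $f^+\le(1+\beta)f^-$. This can be tested, and it holds whenever the width is at most $\beta f/2$.

First test the enclosure from (1). If it is not good, then $\beta f<2\ln(1+\ln N)$. In that case run (i) with $\varepsilon=\frac12,\frac14,\dots$ until the enclosure, of width at most $3\varepsilon$, is good. Every $\varepsilon$ used is at least $\min\{\frac12,\beta f/12\}$, so $1/\varepsilon=\widetilde O(1/(\beta f))$. For both $\rho=\frac12$ and $\rho=1$, it follows that
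$$(1+f(\rho))/\varepsilon=\widetilde O\big((1+1/f(\tfrac12))/\beta\big).$$
Two good enclosures give an enclosure of $s$ of width at most $3\beta s$. A first run with $\beta=\frac14$ yields $s^+\in[s,2s]$. A second run with $\beta=\delta/(3s^+)$ proves (ii). The same schedule completes (iii). ∎

## 5 Thinning: below the square root

If we give up the certificate, local errors can be made independent and centered, so that they partly cancel.

**Theorem 5.1 (exponent two fifths).** *Let $P$ be any product distribution on $N\ge2$ keys. For fixed $\rho\in(0,1]$, the moment $M_\rho$ can be estimated to relative error $\varepsilon$, with probability at least $0.9$, at cost $\widetilde O(Bm^3\varepsilon^{-2/5})$. For $\delta\in(0,1]$, there is an algorithm that with probability at least $0.9$ returns $s$ to within $\delta$ at cost $\widetilde O(Bm^3(D/\delta)^{2/5})$.*

### 5.1 The estimator

**Counting functions.** Put $y_i(a)=\max\{p_i(a)/\max p_i,\ \varepsilon/N^2\}$ and $y(x)=\prod_iy_i(x_i)$, and write $M=M_\rho(y)$. The floor raises each key weight by at most $\varepsilon/N^2$. Hence
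$$1\le M_\rho/p_{(1)}\le M\le M_\rho/p_{(1)}+\varepsilon .$$
After rescaling $\varepsilon$ by a constant, it suffices to estimate $M$.

Let $\nu_i$ be the counting measure of the partial products $y_1(x_1)\cdots y_i(x_i)$, with $\nu_0$ the unit mass at $1$. Put $R_i(\lambda)=\nu_i([\lambda,\infty))$ and $R=R_m$. These functions are left-continuous and at least $1$ on $(0,1]$, and
$$R_i(\lambda)=\sum_aR_{i-1}(\lambda/y_i(a)),\qquad M=\int_0^1\Phi(R(\lambda))\,d\lambda, \tag{9}$$
where $\Phi(k)=\sum_{r=1}^kr^\rho$.

For $\rho=1$, extend $\Phi$ as $x(x+1)/2$. For $\rho<1$, extend it as $\zeta_H(-\rho,1)-\zeta_H(-\rho,x+1)$, where $\zeta_H$ is the Hurwitz zeta function. In that case $\Phi''(x)=\rho(1-\rho)\sum_{k\ge1}(x+k)^{\rho-2}$. Integral comparison, convexity and $\Phi(x)-\Phi(x-1)=x^\rho$ give, for $x\ge1$,
$$x^\rho\le\Phi'(x)\le(x+1)^\rho,\qquad0\le\Phi''(x)\le x^{\rho-1},\qquad|\Phi'''(x)|\le x^{\rho-2}. \tag{10}$$
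Euler–Maclaurin summation evaluates $\Phi,\Phi',\Phi''$ to the negligible relative error $\zeta$ at cost $\widetilde O(1)$.

**Two pilot passes.** Set $\eta=c\,\varepsilon^{2/5}/m$ for a small constant $c$. Run the recursion (9), rounding the nonzero values up to powers of $e^{\eta/(2m)}$ after each step. This gives monotone step functions with $R_i\le\widetilde R_i\le e^\eta R_i$. Write $\widetilde R=\widetilde R_m$.

On $(0,1]$, define the *slopes*
$$\sigma_m=\Phi'(\widetilde R),\qquad\sigma_{i-1}(\lambda)=\sum_ay_i(a)\,\sigma_i(\lambda y_i(a)). \tag{11}$$
They are nonincreasing, with values in $[1,O(N^2)]$. The same rounding computes $\widetilde\sigma_i$ with $\sigma_i\le\widetilde\sigma_i\le e^\eta\sigma_i$. Each rounded function has $O(m\ln N/\eta)$ steps.

**Cells and thinning.** For stage $i$, cut $(0,1]$ at the jumps of $\widetilde R_i$ and $\widetilde\sigma_i$. Cut also at $1,e^{-\eta},e^{-2\eta},\dots$, continuing to just below $(\varepsilon/N^2)^m$. The *cells* are the open intervals between consecutive cuts. There are $O(m\ln(N/\varepsilon)/\eta)$ of them. On a cell, each of $\lambda$, $R_i(\lambda)$ and $\sigma_i(\lambda)$ varies by a factor of at most $e^\eta$.

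To *thin* a finitely supported measure on a cell, repeat the following while it has at least three atoms there. Choose a nonzero perturbation of three masses that preserves their sum and first moment. Move along it, forwards or backwards, until a mass vanishes. Choose the direction at random so that the mean displacement is zero.

Thinning takes linear time and leaves at most two atoms. It preserves mass and first moment exactly, and it preserves the measure in expectation.

---
**Algorithm 2: Moment estimation by thinning**

1. Run the two pilot passes and form the cells.
2. Set $\nu_0^*=\nu_0$. For $i=1,\dots,m$:
   - (a) Replace each atom of $\nu^*_{i-1}$ at $\lambda$ by atoms at $\lambda y_i(a)$, $a\in A_i$, each carrying its full mass.
   - (b) Thin every stage-$i$ cell independently, keeping the atoms on cuts. Call the result $\nu_i^*$.
3. Put $R_i^*(\lambda)=\nu_i^*([\lambda,\infty))$. Let $R^{(1)},R^{(2)}$ be two independent copies of $R_m^*$, and return
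$$\widehat M=\int_0^1\Big[\Phi(\widetilde R)+\Phi'(\widetilde R)(R^{(1)}-\widetilde R)+\tfrac12\Phi''(\widetilde R)(R^{(1)}-\widetilde R)(R^{(2)}-\widetilde R)\Big]d\lambda .$$
---

The two copies are needed because squaring a single one would add its variance as a bias.

### 5.2 Accuracy

**Lemma 5.2 (pathwise control).** *In every run, $e^{-i\eta}R_i\le R_i^*\le e^{i\eta}R_i$. Every stage-$i$ cell $C=(\lambda_-,\lambda_+)$ satisfies $\nu_i^*(C)=O(m\eta)R_i(\lambda_+)$.*

*Proof.* By induction and (9), the counting function after step 2(a) is within a factor $e^{(i-1)\eta}$ of $R_i$. Thinning changes it only inside cells. There it stays between its former one-sided limits at the two ends, and $R_i$ varies by at most $e^\eta$. This proves the first claim. The mass of $C$ is the difference of these two limits, hence at most $(e^{i\eta}-e^{-i\eta})R_i(\lambda_+)$. Now use $m\eta\le1$. ∎

**Lemma 5.3 (variance).** *Let $\beta\in\{0,1\}$, and let $v$ be a fixed step function on $(0,1]$ with $|v-\beta\sigma_m|=O(m\eta)\sigma_m$. Then*
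$$\mathbb E\Big[\Big(\int_0^1v\,(R_m^*-R)\,d\lambda\Big)^2\Big]=O(m^4\eta^5)\,M^2 .$$

*Proof.* Define $v_i$ from $v_m=v$ by the recursion (11). Its coefficients are positive, so $|v_i-\beta\sigma_i|=O(m\eta)\sigma_i$ for all $i$, with the same constant. Put
$$\varphi_i(\lambda)=\int_0^\lambda v_i,\qquad S_i(\lambda)=\int_0^\lambda\sigma_i .$$
Then $\varphi_{i-1}(\lambda)=\sum_a\varphi_i(\lambda y_i(a))$, and likewise for $S_i$. Consequently $I=\int S_i\,d\nu_i=\int_0^1\sigma_iR_i$ does not depend on $i$. At $i=m$, (10) and $\Phi(k)\ge k^{1+\rho}/2$ give $I=O(M)$.

By the same recursion, $\int\varphi_i\,d\nu_i^*$ is a martingale. It starts at $\int vR$ and ends at $\int vR_m^*$. Given the past, its $i$-th increment is a sum of independent centered terms, one for each cell.

Fix a cell $C=(\lambda_-,\lambda_+)$ and let $\sigma=\inf_C\sigma_i$. On $C$ we have $|v_i-\beta\sigma|=O(m\eta)\sigma$. Moreover, $\lambda_+-\lambda_-\le2\eta\lambda_-$ and $\lambda_-\sigma\le S_i(\lambda_-)$. So on $C$, the function $\varphi_i$ is within $O(m\eta^2)S_i(\lambda_-)$ of an affine function. Thinning preserves integrals of affine functions. The term of $C$ therefore has absolute value
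$$O(m\eta^2)\,z_C,\qquad z_C=\nu_i^*(C)\,S_i(\lambda_-).$$
Lemma 5.2 and the monotonicity of $S_i$ give
$$z_C=O(m\eta)R_i(\lambda_+)S_i(\lambda_+)=O(m\eta)I,\qquad\sum_Cz_C\le\int_0^1\sigma_iR_i^*\le eI .$$
Each increment thus has conditional variance $O(m^2\eta^4)\sum_Cz_C^2=O(m^3\eta^5)I^2$. Sum over the $m$ stages. ∎

*Proof of Theorem 5.1.* Let $\overline M$ be the value of $\widehat M$ when both copies are replaced by $R$. Taylor's theorem and (10) give $|\overline M-M|=O(\eta^3)M$. Furthermore,
$$\widehat M-\overline M=\int_0^1\Big[\sigma_m+\tfrac12\Phi''(\widetilde R)(R^{(2)}-\widetilde R)\Big](R^{(1)}-R)+\int_0^1\tfrac12\Phi''(\widetilde R)(R-\widetilde R)(R^{(2)}-R).$$
By (10), $\widetilde R\,\Phi''(\widetilde R)\le\sigma_m$. By Lemma 5.2, $|R^{(2)}-\widetilde R|=O(m\eta)\widetilde R$. So Lemma 5.3 applies to the first integral with $\beta=1$, conditionally on $R^{(2)}$, and to the second with $\beta=0$. The relative root-mean-square error is
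$$O(m^2\eta^{5/2}+\eta^3)=O(c^{5/2}\varepsilon).$$
For small $c$, Chebyshev's inequality gives the claimed accuracy.

In each pass, stage $i$ merges $b_i$ lists of length $O(m\ln(N/\varepsilon)/\eta)$. The final integrand is a step function with the same order of steps. Since $\ln N\le m\ln B$, the cost is $\widetilde O(Bm^3\varepsilon^{-2/5})$.

For $s$, estimate both moments at $\varepsilon=2^{-j}$, $j=1,2,\dots$, taking medians of $O(j)$ runs. With probability at least $0.9$, all these estimates are accurate. Stop when the implied interval for $s$ has width at most $\delta$. As in the proof of Theorem 4.1, this happens at some $\varepsilon=\Omega(\delta/D)$. ∎

## 6 Limits on the precision

A polynomial dependence on $1/\delta$ is needed even for well-conditioned advice. In this section, time refers to bit operations.

**Theorem 6.1 (counting through the exponent).** *Let $X_1,\dots,X_k$ be nonempty lists of integers in $[0,U]$, where $U\ge1$. Put $n_\times=\prod_i|X_i|$ and $u_0=k+\lceil\log_2(Un_\times)\rceil$. The number of tuples with a given sum can be recovered from six approximations of $s$, with*
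$$1/\delta=O\big(4^kUn_\times\,u_0^{O(1)}\big).$$
*The six instances have $D=O(1)$ and rational marginals of $O(u_0)$ bits. Each has $k$ alphabets of sizes $2|X_i|$ and $O(u_0)$ binary alphabets. The remaining work is polynomial in $\sum_i|X_i|+u_0$.*

The proof is in Appendix C.

**Corollary 6.2.** *For alphabets of size at most four and $D=O(1)$, computing $s$ to within $2^{-j}$, with $j$ given in unary, is #P-hard under Turing reductions. Under the Exponential Time Hypothesis, no deterministic algorithm computes it to within $\delta$ in time $\mathrm{poly}(\text{input length})\cdot\delta^{-o(1)}$.*

*Proof.* Take $X_i=\{0,a_i\}$ for a Subset Sum instance $a_1,\dots,a_k$. Counting its solutions is #P-hard. By the sparsification lemma [15] and the standard reduction from 3-SAT, the hypothesis excludes time $2^{o(k)}$ even for items of $O(k)$ bits. For such items, Theorem 6.1 uses $1/\delta=2^{O(k)}$. ∎

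## 7 Conclusion

Product structure alone suffices to evaluate the speedup exponent quickly. For bounded alphabets and in exact arithmetic, a certified enclosure has expected cost $\widetilde O(m+\sqrt{D/\delta})$. A Monte Carlo estimate lowers the precision exponent to $2/5$, at a larger polynomial cost in $m$. We do not know whether $2/5$ is optimal, or whether it can be reached with a certificate. The bounds are asymptotic, and we have not compared an implementation with that of [1].

## References

[1] C. Schubert, N. Paskarbeit, M. J. Kramer, J.-P. Seifert, M. Margraf. Pinpointing super-quadratic quantum enumeration speedups. arXiv:2609.28226, 2026.

[2] A. Montanaro. Quantum search with advice. TQC 2010.

[3] K. Bashiri, T. Glaser, A. May, J. Nowakowski. Super-quadratic quantum speed-ups and guessing many likely keys. 2026.

[4] E. Arıkan. An inequality on guessing and its application to sequential decoding. IEEE Trans. Inf. Theory 42, 1996.

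[5] C. Glowacz, V. Grosso, R. Poussier, J. Schüth, F.-X. Standaert. Simpler and more efficient rank estimation for side-channel security assessment. FSE 2015.

[6] L. Chen, B. Ma, Y. Mao, G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

[7] T. M. Chan, M. Lewenstein. Clustered integer 3SUM via additive combinatorics. arXiv:1502.05204, 2015.

[8] N. Fischer, P. Kaliciak, A. Polak. Deterministic 3SUM-hardness. arXiv:2310.12913, 2023.

[9] N. Fischer, C. Jin, Y. Xu. New applications of 3SUM-counting in fine-grained complexity and pattern matching. arXiv:2410.20764, 2024.

[10] V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Connect the dots: tighter discrete approximations of privacy loss distributions. arXiv:2207.04380, 2022.

[11] D. Štefankovič, S. Vempala, E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. SIAM J. Comput. 41, 2012.

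[12] J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. Biometrika 91, 2004.

[13] E. Novak, K. Petras. Optimal stochastic quadrature formulas for convex functions. BIT 34, 1994.

[14] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, N. V. Vinodchandran. On approximating total variation distance. IJCAI 2023.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 2001.

[16] A. Dutt, V. Rokhlin. Fast Fourier transforms for nonequispaced data. SIAM J. Sci. Comput. 14, 1993.

## A Proof of the clipped-mass reduction

We prove Proposition 3.2. Write $M=M_\rho$ and $F(r)=w_rT(r)$, so that $F(0)=1$.

**Localizing the ranks.** We have $-\ln Q(x)=V+\alpha Y(x)$. Put $y_0=V+\alpha\mu$. By Lemma 3.1, outside a set of $Q$-mass at most $3\zeta$,
$$e^{-y_0-W}\le Q(x)\le e^{-y_0+W}.$$
Let $r_0=\zeta e^{y_0-W}$, and let $r_+$ be the least power of two that is at least $e^{y_0+W}$. The ranks up to $r_0$ carry $Q$-mass at most $4\zeta$. Since $q_r\le1/r$, those above $r_+$ carry at most $3\zeta$.

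Let $r_-$ be the largest power of two not exceeding $\max\{1,\zeta^{1/\rho}r_0\}$. Let $\mathcal I$ be the set of integers in $(r_-/2,r_+]$, and put $H=\sum_{r\in\mathcal I}1/r$. Then $1\le H=O(W)$, and $\mathcal I$ has $Q$-mass at least $\frac12$. Hölder's inequality and (2) give
$$\tfrac12\le\sum_{r\in\mathcal I}(r^\rho q_r^{1+\rho})^\alpha\,r^{-(1-\alpha)}\le(M/\mathcal Z)^\alpha H^{1-\alpha},$$
and hence
$$\mathcal Z\le4H^\rho M. \tag{12}$$
This is Arıkan's argument restricted to the window.

By (2), $\sum_{r>r_+}F(r)\le\sum_{j>r_+}j^\rho p_{(j)}\le3\zeta\mathcal Z$. If $r_->1$, splitting at $G=r_0$ gives
$$\sum_{r<r_-}F(r)=\mathbb E_P[\min\{G,r_-\}^\rho]\le4\zeta\mathcal Z+(r_-/r_0)^\rho M\le4\zeta\mathcal Z+\zeta M .$$
In all cases, $1+\sum_{r=r_-}^{r_+}F(r)$ is within $O(\zeta H)M$ of $M$.

**A geometric grid.** Choose a power of two $\eta\in(\sqrt\varepsilon/2,\sqrt\varepsilon]$. Subdivide each interval $[2^a,2^{a+1}]$, $a\ge0$, with spacing $\max\{1,\eta2^a\}$. Let $\mathcal R$ be the set of the $O(n)$ grid points in $[r_-,r_+]$.

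Summing the piecewise linear interpolant of $F$ over the integers in $[r_-,r_+]$ gives $\sum_{r\in\mathcal R}c_rF(r)$. Here $c_r$ is the mean of the two adjacent gap lengths, a missing gap counting as $1$.

The sequences $w_r$ and $T(r)$ are nonnegative, nonincreasing and convex, and therefore so is $F$. As $F$ eventually vanishes, it is a nonnegative combination of the hinges $(j-r)_+$, $j\ge1$. Interpolating a hinge is exact except in a gap with $j$ in its interior. Such a gap has length $g\le\eta j$, and the summed error in it is at most
$$\frac{g^2}4\le\frac{\eta^2}2\sum_{r\ge0}(j-r)_+ .$$
Interpolation therefore changes the sum of $F$ by at most $\varepsilon M/2$.

**Maximization with noise.** Fix $r\in\mathcal R$ and put $\phi(\lambda)=\Psi(\lambda)-r\lambda$. Define
$$\lambda_k=2^{-k}(Z/r)^{1+\rho},\qquad0\le k\le k_*=\lceil2L/(1-\alpha)\rceil .$$
Then $p_{(r)}\le\lambda_0$ and $r\lambda_0=Z\lambda_0^{1-\alpha}=\mathcal Zr^{-\rho}$. By (4), a query evaluates $\phi$ on $(0,\lambda_k]$ to within $e_k=\tau Z\lambda_k^{1-\alpha}$.

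On each $[0,\lambda_k]$, perform $J=\lceil3L\rceil$ rounds of ternary search. A round queries the two trisection points and discards the outer third next to the smaller answer. By concavity, $\phi$ on the discarded third exceeds its value at that trisection point by at most $2e_k$. So a round lowers the maximum by at most $2e_k$.

Since $\Psi$ is nondecreasing, the value at the right endpoint of the last interval is within $r\lambda_k(2/3)^J\le\zeta\mathcal Zr^{-\rho}$ of the maximum on that interval. Query this endpoint, subtract $e_k$, and call the result $T_k$. By (3), always $T_k\le T(r)$. If $\lambda_k\ge p_{(r)}$, then also
$$T_k\ge T(r)-(2J+2)e_k-\zeta\mathcal Zr^{-\rho}.$$
Consider the largest $k\le k_*$ with $\lambda_k\ge p_{(r)}$. If $k<k_*$, then $\lambda_k<2p_{(r)}$, so $e_k\le2\tau\mathcal Zq_r^\rho$. If $k=k_*$, then $e_k\le\tau\zeta\mathcal Zr^{-\rho}$. Thus $\widehat T(r)=\max_kT_k$ satisfies
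$$0\le T(r)-\widehat T(r)\le\mathcal Z\cdot O(L\tau q_r^\rho+\zeta r^{-\rho}). \tag{13}$$
All searches run in parallel, in $J+1$ batches of $O(nL)$ queries.

**Assembly.** Return $1+\sum_{r\in\mathcal R}c_rw_r\widehat T(r)$. Let $d_r$ be the distance from $r$ to its predecessor in the full grid, with $d_1=1$. Then $c_r\le2d_r$, and the integer blocks $(r-d_r,r]$ are disjoint subsets of $\mathcal I$. Using $w_r\le r^{\rho-1}$, monotonicity and Hölder's inequality, we get
$$\sum_{r\in\mathcal R}c_rw_rq_r^\rho\le2\sum_{r\in\mathcal I}r^{\rho-1}q_r^\rho\le2H^{1-\rho},\qquad\sum_{r\in\mathcal R}c_rw_rr^{-\rho}\le2H .$$
With (12) and (13), the total relative error is at most $\varepsilon/2+O(L\tau H+\zeta H^2)$. Since $H=O(W)$, this is at most $\varepsilon$ once $C_1$ and then $C_0$ are large enough. ∎

## B Proof of the characteristic-function lemma

We use the nonuniform FFT [16] in the following form. Given reals $x_1,\dots,x_k$ and coefficients $c$, it deterministically computes either family of sums
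$$\sum_{l\le k}c_le^{-\mathrm ijx_l}\quad(|j|\le J),\qquad\qquad\sum_{|j|\le J}c_je^{\mathrm ijx_l}\quad(l\le k)$$
to within $\vartheta\|c\|_1$, in $(k+J)\operatorname{polylog}(J/\vartheta)$ operations.

*Proof of Lemma 4.2.* Write $\chi=\prod_iz_i$, where $z_i(\xi)=\mathbb E_Q[e^{-\mathrm i\xi Y_i}]$. For general alphabets, evaluate each factor by a nonuniform FFT and multiply. This costs $\widetilde O(B+mJ)$.

Now suppose that $b_i\le b=O(1)$. Put
$$u_i=z_i-1,\qquad\pi_k=\sum_iu_i^k,\qquad E=-\operatorname{Re}\pi_1\ge0 .$$
Each $Y_i$ takes the value $0$. So $\pi_k$ is an exponential sum with at most $m(k+1)^{b-1}$ terms, whose coefficients have total absolute value at most $m2^k$. All $\pi_k$ with $k=O(L)$ can thus be evaluated on the progression, to any precision $\exp(-L^{O(1)})$, at cost $\widetilde O(m+J)$. It remains to recover $\chi$ from them at one frequency.

Let $Y_i'$ be an independent copy of $Y_i$. Since $Q[Y_i'=0]\ge1/b$,
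$$1-|z_i|^2=\mathbb E\big[1-\cos\xi(Y_i-Y_i')\big]\ge(1-\operatorname{Re}z_i)/b .$$
Hence $|\chi|\le e^{-E/(2b)}$. Compute $E$ to within $1$. If the result is at least $6bL+1$, return $0$, with error at most $\zeta^3$. Otherwise $E\le E_0=6bL+2$.

In the latter case, consider the entire function
$$\mathcal F(z)=\prod_i(1+zu_i)e^{-zu_i}=\sum_k\mathcal F_kz^k .$$
We have $\chi=e^{\pi_1}\mathcal F(1)$ and $|e^{\pi_1}|\le1$. From $|z_i|\le1$ we get $\sum_i|u_i|^2\le2E$. Together with $|(1+w)e^{-w}|\le e^{|w|^2/2}$, this gives $|\mathcal F(z)|\le e^{E_0|z|^2}$. Cauchy's estimate on $|z|=2$ yields $|\mathcal F_k|\le2^{-k}e^{4E_0}$. Truncation at a degree $d=O(L)$ therefore changes $\mathcal F(1)$ by at most $\zeta^3/2$.

Logarithmic differentiation gives the recursion
$$\mathcal F_0=1,\qquad k\mathcal F_k=\sum_{j=2}^k(-1)^{j-1}\pi_j\mathcal F_{k-j}.$$
Suppose that each $\pi_j$, $j\le d$, has error at most $\vartheta\le1$. As $|\pi_j|\le m2^d$, induction bounds the error of each $\mathcal F_k$, $k\le d$, by $\vartheta e^{4E_0}(m2^d+2)^d$. The error of $e^{\pi_1}$ is $O(\vartheta)$. So $\ln(1/\vartheta)=O(L^2)$ suffices, and the recursion costs $O(L^2)$ per frequency. ∎

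## C Proof of the counting reduction

We prove Theorem 6.1. Let the target be $t\in[0,kU]$, and let $\sigma$ be the number of tuples with sum $t$.

**From first moments to the count.** Put $U'=kU+1$, $\theta=e^{-1/(kU')}$ and $j_0=kU'+t$. Coordinate $i$ has $|X_i|$ dummy symbols of weight $1$, and one symbol of weight $\theta^{U'+a}$ for each entry $a$ of $X_i$. Write $\theta^{e(x)}$ for the weight of a key $x$ on these coordinates.

Add one binary coordinate with weights $1$ and $\theta^j$, and let $M(j)$ be the resulting unnormalized first moment. For any weights $y$,
$$M_1(y)=\tfrac12\sum_xy(x)+\tfrac12\sum_{x,x'}\min\{y(x),y(x')\}.$$
Hence, for some $c_*$ independent of $j$,
$$M(j)=c_*(1+\theta^j)+\sum_{x,x'}\min\{\theta^{e(x)},\theta^{e(x')+j}\}.$$

The operator $F\mapsto(1+\theta)F(j_0)-F(j_0+1)-\theta F(j_0-1)$ annihilates $1$ and $\theta^j$. It therefore annihilates each minimum unless $e(x)-e(x')=j_0$, in which case it gives $(1-\theta)\theta^{j_0}$. Since $U'>kU$, this equality holds exactly when $x'$ consists of dummies, $x$ has none, and the entries of $x$ sum to $t$. So
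$$(1+\theta)M(j_0)-M(j_0+1)-\theta M(j_0-1)=(1-\theta)\theta^{j_0}n_\times\,\sigma .$$
The factor multiplying $\sigma$ is $\Omega(n_\times/(k^2U))$. Each $M(j)$ is at most $N^2$, where $N=2^{k+1}n_\times$. Thus three first moments determine $\sigma$ if each has relative error
$$\varepsilon=c/(4^kk^2Un_\times)$$
for a small constant $c$. All symbol weights lie in $[e^{-2},1]$. By monotonicity and homogeneity, rounding them to $O(u_0)$ bits changes the moments by much less than this.

**From the exponent to a first moment.** Let $P$ be one of the three normalized instances. Put $\widetilde G=G-\xi$, with $\xi$ independent and uniform on $[0,1)$, and define
$$a=\ln\mathbb E[\widetilde G],\qquad b=\ln\mathbb E[\widetilde G^{1/2}].$$
Then $M_1=e^a+\frac12$ and $|a|,|b|\le\ln N$.

The density of $\widetilde G$ is nonincreasing, so $\widetilde G$ is uniform on $[0,X]$ for some random $X$. Thus $\mathbb E[\widetilde G]=\frac12\mathbb EX$ and $\mathbb E[\widetilde G^{1/2}]\le\frac23\sqrt{\mathbb EX}$, which gives $a-2b\ge\ln\frac98$.

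Append $u$ uniform bits to $P$, where $u=\lceil C\ln(N/\varepsilon)\rceil=O(u_0)$ and $C$ is a large constant. The new rank is distributed as $\lceil2^u\widetilde G\rceil$. Its speedup exponent is therefore
$$s_u=2+\frac1{\mathcal L(u)}+O(2^{-u/2}),\qquad\mathcal L(u)=\frac{\frac12u\ln2+b}{a-2b}.$$
In particular, $s_u=O(1)$ and $f(\frac12)\ge1$, so $D=O(1)$. The same statements hold for $2u$ appended bits.

The function $\mathcal L$ is affine, with $0<\mathcal L(u)<\mathcal L(2u)=O(u)$ and $\mathcal L(2u)-\mathcal L(u)\ge1$. Approximations of $s_u$ and $s_{2u}$ to within $\delta$ give both values of $\mathcal L$ to within $O(u^2(\delta+2^{-u/2}))$. These determine $a-2b$, then $b$, and then $a$, with error $u^{O(1)}(\delta+2^{-u/2})$. Taking $\delta=\varepsilon/u^{O(1)}$ recovers $M_1$ to relative error $\varepsilon/2$.

Two evaluations of $s$ for each of the three instances complete the reduction. ∎
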